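# A SHORT PROOF OF PAC LEARNABILITY OF STABLE SELECTIVE STATE-SPACE MODELS FROM A SINGLE TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective state-space models (SSMs) whose matrices are affine in known features of the input can be learned from one trajectory by a Ho–Kalman algorithm. Anonymous (2026) proved a finite-sample bound on the parameter error of this algorithm, using cascades of convergent systems and a concentration theorem for weakly dependent processes. We give a short proof that needs neither. It tracks one number per signal: the sum, over all times, of the largest change caused by altering the innovation at that time. This number is unaffected by delays and obeys a product rule, so it can be bounded directly from the geometric series for the state. Hoeffding's lemma then gives concentration. With the same assumptions and algorithm, the dependence constant improves from $O((1-\rho)^{-3})$ to $O((1-\rho)^{-2})$, where $\rho$ is the contraction rate. The logarithmic factor in the error improves from $(\log N)^{5/2}$ to $\log N$.

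## 1 INTRODUCTION

A selective SSM updates its hidden state by an affine map chosen by the current input (Gu & Dao, 2024). Bilinear, switched and linear parameter-varying (LPV) systems all have this form. In forecasting and control, such models are often fitted to a single record. Its samples are dependent, both because the state has memory and because the input may be correlated in time.

Anonymous (2026, Theorem 5.1) showed that the reduced-basis Ho–Kalman algorithm nevertheless recovers a stable affine LPV system at rate $\widetilde O(N^{-\zeta})$, with an explicit $\zeta\in(0,1/2]$. Most of that proof is spent on the dependence between samples.

**Contribution.** We prove the theorem in full from three short lemmas. The only probabilistic results we quote are Hoeffding's lemma and martingale convergence. We use no lemma of Anonymous (2026) and no concentration theorem for dependent data.

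**Motivation for total oscillation.** The earlier proof assigns to each signal a Lipschitz coefficient $a_j$ for every lag $j$ and controls $\sum_j ja_j$. This sum changes when a signal is delayed, so the decay of the coefficients is followed through the input generator, the LPV system and the regressors. For a time average, the unweighted sum of the influences is enough. Delays do not change it, and a single number replaces the whole sequence.

**Related work.** Finite-sample analyses of Ho–Kalman methods include Oymak & Ozay (2022) for linear systems, Sattar et al. (2025) for bilinear systems and Rácz et al. (2025) for switched systems, all with i.i.d. excitation. Rácz et al. and Anonymous (2026) use the weak-dependence results of Alquier & Wintenberger (2012), which build on Rio (2000). Petreczky et al. (2026) use related tools for a different estimator, the minimizer of the empirical loss. We know of no proof of the theorem considered here other than that of Anonymous (2026).

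Our tools are classical. The bounded-differences martingale is that of McDiarmid (1989), and measuring dependence by changing one innovation is the viewpoint of Wu (2005). The sum of oscillations is a standard seminorm in statistical mechanics. Its use for time averages appears in Chazottes et al. (2017, Lemma 7.1) and Chazottes et al. (2020, Section 4.3), so our Lemma B.1 is not new, although we prove it. Martingale arguments of this kind were applied to contractive iterations by Dedecker & Fan (2014) and to incrementally stable systems by Ziemann et al. (2022). The split into bias and sampling error, the bias estimate and the reduction to a Hankel perturbation follow Anonymous (2026), who credit the last step to Rácz et al. (2025).

**Novelty of the paper.** The new step is Lemma B.2, which applies the product rule for oscillations to the state series. It removes **(1)** the proof that the LPV system is of class $\mathcal S$, **(2)** the closure of that class under cascades, **(3)** the lag-weighted estimates for the regressors, and **(4)** the appeal to weak-dependence theory.

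## 2 SELECTIVE SSMS AS AFFINE LPV SYSTEMS

**Notation.** We keep the notation of Anonymous (2026). Random quantities are bold, time is written $[k]$, and superscripts in parentheses select entries. For $P\succ0$, put $\|x\|_P=(x^TPx)^{1/2}$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_P$, $\|\cdot\|_{2\to P}$ and $\|\cdot\|_{P\to2}$ are induced norms, and $\|\cdot\|_F$ is the Frobenius norm. Words are taken over $Q=\{0,\dots,n_p\}$, and $|w|$ is the length of $w$.

### 2.1 The model

For $p\in\mathcal P\subseteq[-1,1]^{n_p}$ and $X\in\{A,B,C,D\}$, let $X(p)=\sum_{i\in Q}p_iX_i$, where $p_0=1$. The data come from the stationary solution of

$$
\begin{aligned}
\mathbf x[k+1]&=A(\mathbf p[k])\mathbf x[k]+B(\mathbf p[k])\mathbf u[k]+\mathbf w[k],\\
\mathbf y[k]&=C(\mathbf p[k])\mathbf x[k]+D(\mathbf p[k])\mathbf u[k]+\mathbf v[k].
\end{aligned}\tag{1}
$$

The state $\mathbf x[k]\in\mathbb R^{n_x}$ and the noises $\mathbf w,\mathbf v$ are hidden. The input $\mathbf u[k]\in\mathbb R^{n_u}$, the scheduling $\mathbf p[k]\in\mathcal P$ and the output $\mathbf y[k]\in\mathbb R$ are observed for $0\le k\le N$. A selective SSM with feature map $\phi$ is the case $\mathbf p[k]=\phi(\mathbf u[k])$.

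### 2.2 Informal statement

**Theorem 2.1 (Informal).** *For a stable system with sufficiently rich inputs, there are $c>0$ and $\zeta\in(0,1/2]$ with the following property. For each $\delta\in(0,1)$ and all large $N$, with probability at least $1-\delta$, the algorithm below recovers the matrices of* (1)*, up to a change of basis, with error at most*

$$c\big(1+\sqrt{\log(1/\delta)}\big)N^{-\zeta}\log N.$$

## 3 THE REDUCED-BASIS HO–KALMAN ALGORITHM

For a nonempty word $w=w_0\cdots w_{m-1}$, define its Markov parameter and its regressor by

$$
M_w=\begin{cases}D_{w_0},&m=1,\\ C_{w_0}A_{w_1}\cdots A_{w_{m-2}}B_{w_{m-1}},&m\ge2,\end{cases}
\qquad
\mathbf z_w[k]=\mathbf u[k-m+1]\prod_{j=0}^{m-1}\mathbf p_{w_j}[k-j].\tag{2}
$$

Collect the $M_w$ with $1\le|w|\le L$ in a row $\Theta_L$, and the corresponding $\mathbf z_w[k]$ in a column $\mathbf Z_L[k]$. Both have $d_L=n_u\sum_{m=1}^L(n_p+1)^m$ entries. The algorithm is given $G_L=\mathbb E[\mathbf Z_L[k]\mathbf Z_L[k]^T]$ and computes

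$$
\widehat\Theta_{L,N}=\frac1{N-L+2}\sum_{k=L-1}^N\mathbf y[k]\mathbf Z_L[k]^TG_L^{-1}.\tag{3}
$$

It is also given selections $\alpha=\{(\nu_i,\alpha_i)\}_{i=1}^{n_x}$ and $\beta=\{(\mu_j,q_j,l_j)\}_{j=1}^{n_x}$. Here $\nu_i,\mu_j$ are possibly empty words of length less than $n_x$, the letters $\alpha_i,q_j$ lie in $Q$, and $1\le l_j\le n_u$. For $q\in Q$, the Hankel blocks are

$$
H_{\alpha,\beta}^{(i,j)}=M^{(l_j)}_{\alpha_i\nu_i\mu_jq_j},\quad
H_{\alpha,q,\beta}^{(i,j)}=M^{(l_j)}_{\alpha_i\nu_iq\mu_jq_j},\quad
H_{\alpha,q}^{(i,l)}=M^{(l)}_{\alpha_i\nu_iq},\quad
H_{\beta,q}^{(1,j)}=M^{(l_j)}_{q\mu_jq_j}.\tag{4}
$$

Only words of length at most $2n_x+1$ occur. When $H_{\alpha,\beta}$ is nonsingular, the target of estimation is

$$
\bar A_q=H_{\alpha,\beta}^{-1}H_{\alpha,q,\beta},\qquad
\bar B_q=H_{\alpha,\beta}^{-1}H_{\alpha,q},\qquad
\bar C_q=H_{\beta,q},\qquad \bar D_q=M_q.\tag{5}
$$

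These are the true matrices in another basis (Cox et al., 2018). The estimates $\widehat A_q,\widehat B_q,\widehat C_q,\widehat D_q$ are obtained by using the entries of (3) in (4) and (5). If $\widehat H_{\alpha,\beta}$ is singular, all estimates are set to zero. We write

$$\mathrm{EstErr}=\max_{q\in Q,\ X\in\{A,B,C,D\}}\|\widehat X_q-\bar X_q\|_F.$$

## 4 ASSUMPTIONS

The assumptions, and their numbering, are those of Anonymous (2026).

**Assumptions on the system matrices.**

**Assumption 4.1 (Stability).** *For some $P\succ0$ and $\rho\in(0,1)$, we have $\|A(p)\|_P\le\rho$ on $\mathcal P$.*

Put $K_A=\max_{i\ge1}\|A_i\|_P$, with $K_A=0$ if $n_p=0$, and

$$K_B=\sum_{i\in Q}\|B_i\|_{2\to P},\qquad K_C=\sum_{i\in Q}\|C_i\|_{P\to2},\qquad K_D=\sum_{i\in Q}\|D_i\|_2.$$

**Assumption 4.2 (Minimality).** *The noise-free system is a minimal realization of its input–output map.*

Minimality ensures that selections with nonsingular $H_{\alpha,\beta}$ exist. Once they are fixed, the proof has no further use for it.

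**Assumptions on the signals.**

**Definition 4.3 (Class $\mathcal S$; Eringis, 2025).** *Consider $s[k+1]=f(s[k],\xi[k])$, $e[k]=h(s[k],\xi[k])$, with bounded input set $E$ and bounded state and output sets. It is of class $\mathcal S$ if each path $\xi\in E^{\mathbb Z}$ has a unique state trajectory $s_\xi$ on $\mathbb Z$, this trajectory attracts all solutions uniformly and exponentially, and*

$$
\begin{aligned}
\|s_\xi[k]-s_{\xi'}[k]\|&\le L_e\sum_{j\ge1}\rho_e^{j-1}\|\xi[k-j]-\xi'[k-j]\|,\\
\|h(s,r)-h(s',r')\|&\le L_{h,s}\|s-s'\|+L_{h,e}\|r-r'\|
\end{aligned}\tag{6}
$$

*for fixed constants $\rho_e\in[0,1)$ and $L_e,L_{h,s},L_{h,e}>0$.*

**Assumption 4.4 (Signal generator).** *The process $\mathbf e=(\mathbf u,\mathbf p,\mathbf w,\mathbf v)$ is the output $h(s_{\boldsymbol\xi}[k],\boldsymbol\xi[k])$ of a class-$\mathcal S$ system driven by i.i.d. innovations with $\|\boldsymbol\xi[k]\|\le B_\xi$. Almost surely, $\|\mathbf u[k]\|_2\le K_u$, $\|\mathbf w[k]\|_2\le K_w$, $|\mathbf v[k]|\le K_v$ and $|\mathbf p_i[k]|\le1$.*

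We use the norm $\|e\|=\max\{\|u\|_2,\|p\|_1,\|w\|_2,|v|\}$. Another choice would only rescale $L_{h,s}$ and $L_{h,e}$. Put $A_0^e=L_{h,e}+L_{h,s}L_e/(1-\rho_e)$.

**Assumption 4.5 (Excitation).** *There are $K_G\ge1$ and $0\le b<\log(1/\rho)$ such that $G_L\succ0$ and $\|G_L^{-1}\|_1\le K_Ge^{bL}$ for all $L\ge1$.*

**Assumption 4.6 (Orthogonality).** *For all $L\ge1$, $s\le k$ and $i_s,\dots,i_k\in Q$,*

$$\mathbb E\Big[\begin{bmatrix}\mathbf w[s]\\ \mathbf v[s]\end{bmatrix}\Big(\prod_{j=s}^k\mathbf p_{i_j}[j]\Big)\mathbf Z_L[k]^T\Big]=0.$$

## 5 MAIN RESULT

Define

$$
K_g=K_BK_u+\sqrt{\lambda_{\max}(P)}\,K_w,\qquad K_g'=(1+K_u)K_B+\sqrt{\lambda_{\max}(P)},
$$

$$
K_y=\frac{K_CK_g}{1-\rho}+K_DK_u+K_v,\qquad \tau_L=\frac{K_CK_BK_u^2\rho^{L-1}}{1-\rho},
$$

$$
K_*=A_0^e\left[2(1+K_u)K_y+K_u+\frac{K_uK_CK_g'}{1-\rho}+\frac{K_uK_CK_AK_g}{(1-\rho)^2}\right].\tag{7}
$$

**Theorem 5.1 (Finite-sample bound).** *Let the assumptions of Section 4 hold, and fix selections with $\sigma_H=\sigma_{\min}(H_{\alpha,\beta})>0$. Put*

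$$
c_H=\sqrt{n_x\max\{n_x,n_u\}},\qquad K_H=\max_{q\in Q}\{1,\|H_{\alpha,q,\beta}\|_2,\|H_{\alpha,q}\|_2\},
$$

$$
K_{\mathrm{HK}}=c_H\max\Big\{1,\frac2{\sigma_H}+\frac{2K_H}{\sigma_H^2}\Big\}.
$$

*For $\delta\in(0,1)$ and $2n_x+1\le L\le N+1$, let*

$$
\varepsilon(L,\delta,N)=K_Ge^{bL}\left[B_\xi K_*L\sqrt{\frac{2\log(2d_{2n_x+1}/\delta)}{N-L+2}}+\tau_L\right].\tag{8}
$$

*If $c_H\,\varepsilon(L,\delta,N)\le\sigma_H/2$, then with probability at least $1-\delta$,*

$$\mathrm{EstErr}\le K_{\mathrm{HK}}\,\varepsilon(L,\delta,N).$$

**Corollary 5.2 (Theorem 5.1 of Anonymous, 2026).** *Under the same assumptions, there is a constant $K_{\mathrm{CBS}}=O((1-\rho)^{-3})$, independent of $L,N,\delta$, with the following property. Let $\lambda_\rho=\log(1/\rho)$, $L_N=\max\{2n_x+1,\lfloor\log N/(2\lambda_\rho)\rfloor\}$ and*

$$
K_{\mathrm{JG}}(L,\delta,N)=\sqrt{n_u}\,K_Ge^{bL}\left[\big(K_yK_u+2B_\xi K_{\mathrm{CBS}}(1+L)^2\big)\sqrt{\frac{2\log(2d_L/\delta)}{N-L+2}}+\tau_L\right].
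$$

*If $L_N\le N+1$ and $c_HK_{\mathrm{JG}}(L_N,\delta,N)\le\sigma_H/2$, then the algorithm with horizon $L_N$ satisfies $\mathrm{EstErr}\le K_{\mathrm{HK}}K_{\mathrm{JG}}(L_N,\delta,N)$ with probability at least $1-\delta$.*

*Proof.* Take $K_{\mathrm{CBS}}=K_*$. Then $\varepsilon\le K_{\mathrm{JG}}$ term by term. □

Appendix B proves Theorem 5.1. Each estimated Markov entry is the time average of a scalar signal. The series for the state bounds both the bias of this signal and its sensitivity to the innovations. The sensitivity bound gives concentration, and one matrix identity carries the error through (5).

**Discussion of Theorem 5.1.** The constant (7) is $O((1-\rho)^{-2})$. It has the four terms listed in the footnote to the original theorem, with one power of $(1-\rho)^{-1}$ removed from each of the last two. Remark B.4 shows that the particular value of $K_{\mathrm{CBS}}$ chosen in that paper is covered as well.

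For the rate, put $\zeta=\frac12-\frac b{2\lambda_\rho}>0$. For large $N$,

$$N-L_N+2\ge N/2,\qquad e^{bL_N}\le N^{1/2-\zeta},\qquad \rho^{L_N-1}\le\rho^{-2}N^{-1/2}.$$

Hence $\varepsilon(L_N,\delta,N)\le c(1+\sqrt{\log(1/\delta)})N^{-\zeta}\log N$, with $c$ independent of $N$ and $\delta$. The smallness condition therefore holds eventually, and Theorem 2.1 follows. The corresponding factor in Anonymous (2026, proof of Corollary B.11) is $(\log N)^{5/2}$.

The two proofs compare as follows.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Construct the stationary output | Invariant ball, pullback limit and cascade closure (their B.3–B.6) | The series (10) |
| Measure its dependence | Lag-by-lag coefficients of the cascade and regressors, and their first moments (their B.4, B.5, B.7) | The product rule, applied to (10) |
| Obtain concentration | Two quoted results of Alquier & Wintenberger (their B.9) | Proved from Hoeffding's lemma |
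| Bound the bias and the Hankel error | Truncation and matrix perturbation | Essentially the same |

## 6 CONCLUSION AND FUTURE WORK

The PAC bound for stable affine selective SSMs follows from a geometric series, a product rule and Hoeffding's lemma. The generator enters only through the summability of the coefficients in (9), so the proof also covers signals with summable, non-exponential memory. As in the original theorem, the Gram matrix and the selections are supplied to the algorithm. We have not addressed estimating them from data, or the optimality of $\zeta$.

## REPRODUCIBILITY STATEMENT

Appendix B contains the whole proof of Theorem 5.1 and states the two textbook results it uses.

## A TABLE OF CONSTANTS

| Constants | Defined in |
|---|---|
| $d_L$ | Section 3 |
| $P,\rho,K_A,K_B,K_C,K_D$ | Assumption 4.1 and the lines after it |
| $B_\xi,K_u,K_w,K_v,A_0^e$ | Assumption 4.4 and the lines after it |
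| $K_G,b$ | Assumption 4.5 |
| $K_g,K_g',K_y,\tau_L,K_*$ | Start of Section 5 |
| $\sigma_H,c_H,K_H,K_{\mathrm{HK}},\varepsilon$ | Theorem 5.1 |

## B TECHNICAL RESULTS AND PROOFS

**Proof overview.** Lemma B.1 turns a bound on total oscillation into concentration. Lemma B.2 supplies that bound, and Lemma B.3 bounds the bias.

We use two textbook facts.

- *Hoeffding's lemma* (Hoeffding, 1963). If $\mathbf Y$ is centered and takes values in an interval of length $c$, then $\mathbb Ee^{s\mathbf Y}\le e^{s^2c^2/8}$ for all real $s$.
- *Martingale convergence* (Williams, 1991, Section 14.2). If $\mathcal F_i$ are increasing $\sigma$-algebras and $\mathbf S$ is bounded and $\sigma(\bigcup_i\mathcal F_i)$-measurable, then $\mathbb E[\mathbf S\mid\mathcal F_i]\to\mathbf S$ almost surely.

### B.1 Total oscillation

Regard random variables as functions of the innovation path $\xi\in E^{\mathbb Z}$. Substituting the first line of (6) into the second gives

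$$
\|\mathbf e[k](\xi)-\mathbf e[k](\xi')\|\le\sum_{j\ge0}a_j^e\|\xi[k-j]-\xi'[k-j]\|,\qquad \sum_{j\ge0}a_j^e=A_0^e.\tag{9}
$$

In particular, $\mathbf e[k]$ is continuous in the product topology. Restrict $E$ to the support of the innovation law. Every nonempty open set of paths then has positive probability. By continuity, the bounds of Assumption 4.4 and the bound $\|A(\mathbf p[k])\|_P\le\rho$ hold on every path.

A *signal* is a bounded measurable process with $\mathbf F[k](\xi)=\mathbf F[0](\xi[\,\cdot+k])$. Signals are stationary. The process $\mathbf e$ is a signal because $s_\xi$ is unique. Delays, sums, products and uniform limits of signals are signals.

We measure vectors in the state space by $\|\cdot\|_P$, and matrices by the corresponding induced norms. For a function $F$ of the path, define

$$
\operatorname{osc}_t(F)=\sup\big\{\|F(\xi)-F(\xi')\|:\ \xi[j]=\xi'[j]\text{ for all }j\ne t\big\},\qquad
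\operatorname{Osc}(F)=\sum_{t\in\mathbb Z}\operatorname{osc}_t(F).
$$

The total oscillation $\operatorname{Osc}$ obeys three rules.

- **Delay.** A signal satisfies $\operatorname{osc}_t(\mathbf F[k])=\operatorname{osc}_{t-k}(\mathbf F[0])$. So $\operatorname{Osc}(\mathbf F[k])$ does not depend on $k$, and we write $\operatorname{Osc}(\mathbf F)$.
- **Sum.** For a pointwise convergent series with constant scalar coefficients, $\operatorname{Osc}(\sum_ja_jF_j)\le\sum_j|a_j|\operatorname{Osc}(F_j)$, by the triangle inequality.
- **Product.** $\operatorname{Osc}(FG)\le\operatorname{Osc}(F)\sup\|G\|+\sup\|F\|\operatorname{Osc}(G)$, because $FG-F'G'=(F-F')G+F'(G-G')$.

**Lemma B.1 (Time averages).** *Let $\mathbf X$ be a scalar signal with $\operatorname{Osc}(\mathbf X)\le2\kappa$, let $I$ be a set of $n$ times, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\Big|\frac1n\sum_{k\in I}\mathbf X[k]-\mathbb E\mathbf X[0]\Big|\le\kappa\sqrt{\frac{2\log(2/\delta)}n}.$$

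*Proof.* We may assume $\kappa>0$, since the case $\kappa=0$ follows by taking a limit. Let $\mathbf S=\sum_{k\in I}(\mathbf X[k]-\mathbb E\mathbf X[0])$ and $c_t=\sum_{k\in I}\operatorname{osc}_{t-k}(\mathbf X[0])$, so that $\operatorname{osc}_t(\mathbf S)\le c_t$. Since $c_t\le2\kappa$ and $\sum_tc_t\le2n\kappa$, we have $\sum_tc_t^2\le4n\kappa^2$.

List the integers as $t_1,t_2,\dots$ and put $\mathbf S_i=\mathbb E[\mathbf S\mid\boldsymbol\xi[t_1],\dots,\boldsymbol\xi[t_i]]$, with $\mathbf S_0=0$. By independence, $\mathbf S_i$ is obtained by integrating out the other innovations. Given the first $i-1$ listed innovations, $\mathbf S_i-\mathbf S_{i-1}$ is therefore centered and lies in an interval of length $c_{t_i}$.

Applying Hoeffding's lemma $i$ times gives $\mathbb Ee^{s\mathbf S_i}\le e^{s^2n\kappa^2/2}$. The same bound holds for $\mathbf S$, by martingale convergence and bounded convergence. Markov's inequality with $s=\pm r/\kappa^2$ yields $\mathbb P(|\mathbf S|>nr)\le2e^{-nr^2/(2\kappa^2)}$ for all $r>0$, which is the claim. □

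### B.2 Proofs for the LPV system

Put $\mathbf g[k]=B(\mathbf p[k])\mathbf u[k]+\mathbf w[k]$ and $\boldsymbol\Pi_j[k]=A(\mathbf p[k-1])\cdots A(\mathbf p[k-j])$, with $\boldsymbol\Pi_0=I$. Then $\|\mathbf g\|_P\le K_g$ and $\|\boldsymbol\Pi_j\|_P\le\rho^j$. Hence

$$
\mathbf x[k]=\sum_{j\ge0}\boldsymbol\Pi_j[k]\,\mathbf g[k-j-1]\tag{10}
$$

converges uniformly to a signal that solves (1). It satisfies $\|\mathbf x\|_P\le K_g/(1-\rho)$, so $|\mathbf y|\le K_y$. Any stationary solution $\mathbf x'$ equals $\mathbf x$ almost surely, because $\mathbf x'[k]-\mathbf x[k]=\boldsymbol\Pi_j[k](\mathbf x'[k-j]-\mathbf x[k-j])$ tends to zero in probability as $j\to\infty$.

**Lemma B.2 (Oscillation).** *Every coordinate $\mathbf z$ of $\mathbf Z_L$ satisfies $\operatorname{Osc}(\mathbf y\mathbf z)\le2B_\xi K_*L$.*

*Proof.* Let $\gamma=2B_\xi A_0^e$. By (9), $\operatorname{Osc}(\mathbf e)\le\gamma$. Since the matrices are affine in $p$, we get $\operatorname{Osc}(X(\mathbf p))\le\gamma K_X$ for $X\in\{A,B,C,D\}$. The three rules give

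$$\operatorname{Osc}(\mathbf g)\le\gamma K_g',\qquad \operatorname{Osc}(\boldsymbol\Pi_j)\le\gamma K_A\,j\rho^{j-1}.$$

Applied to (10) and to the output equation, they give

$$
\operatorname{Osc}(\mathbf x)\le\gamma\sum_{j\ge0}\big(j\rho^{j-1}K_AK_g+\rho^jK_g'\big)=\gamma\Big(\frac{K_AK_g}{(1-\rho)^2}+\frac{K_g'}{1-\rho}\Big),
$$

$$
\operatorname{Osc}(\mathbf y)\le K_C\operatorname{Osc}(\mathbf x)+\gamma\Big(\frac{K_CK_g}{1-\rho}+K_DK_u+K_D+1\Big)\le K_C\operatorname{Osc}(\mathbf x)+\gamma(K_y+K_D+1).
$$

The signal $\mathbf z$ is an input coordinate times at most $L$ scheduling coordinates. Thus $|\mathbf z|\le K_u$ and $\operatorname{Osc}(\mathbf z)\le\gamma(1+LK_u)$, and

$$
\operatorname{Osc}(\mathbf y\mathbf z)\le K_u\operatorname{Osc}(\mathbf y)+\gamma L(1+K_u)K_y.\tag{11}
$$

Insert the two preceding bounds and use $K_uK_D\le K_y$ and $L\ge1$. By (7), the result is at most $2B_\xi K_*L$. □

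**Lemma B.3 (Bias).** *Every entry of $\mathbb E[\mathbf y[k]\mathbf Z_L[k]^T]-\Theta_LG_L$ has absolute value at most $\tau_L$.*

*Proof.* By (10),

$$
\begin{aligned}
\mathbf y[k]={}&D(\mathbf p[k])\mathbf u[k]+\sum_{j\ge0}C(\mathbf p[k])\boldsymbol\Pi_j[k]B(\mathbf p[k-j-1])\mathbf u[k-j-1]\\
&+\mathbf v[k]+\sum_{j\ge0}C(\mathbf p[k])\boldsymbol\Pi_j[k]\mathbf w[k-j-1].
\end{aligned}
$$

Expand the affine matrices. Each term on the second line is a finite linear combination of the noise–scheduling products in Assumption 4.6. The series converges uniformly, so this line is orthogonal to $\mathbf Z_L[k]$.

On the first line, the $D$-term is $\sum_{|w|=1}M_w\mathbf z_w[k]$, and term $j$ is $\sum_{|w|=j+2}M_w\mathbf z_w[k]$. This line is therefore $\Theta_L\mathbf Z_L[k]$ plus the terms with $j\ge L-1$, whose sum has absolute value at most $K_CK_BK_u\rho^{L-1}/(1-\rho)$. Multiply by $\mathbf Z_L[k]^T$, whose entries are bounded by $K_u$, and take expectations. □

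**Proof of Theorem 5.1.** Write $\varepsilon=\varepsilon(L,\delta,N)$. Let $\theta$ be an entry of $\Theta_L$ and $a$ the corresponding column of $G_L^{-1}$. Then $\theta=\Theta_LG_La$ and $\|a\|_1\le K_Ge^{bL}$. By (3), the estimate $\widehat\theta$ is the average of the signal $\mathbf X=\mathbf y\mathbf Z_L^Ta$ over $N-L+2$ times. Lemmas B.2 and B.3 give

$$\operatorname{Osc}(\mathbf X)\le2\|a\|_1B_\xi K_*L,\qquad |\mathbb E\mathbf X[0]-\theta|\le\|a\|_1\tau_L.$$

Apply Lemma B.1, with failure probability $\delta/d_{2n_x+1}$, to each entry belonging to a word of length at most $2n_x+1$. With probability at least $1-\delta$, all these entries satisfy $|\widehat\theta-\theta|\le\varepsilon$. We work on this event.

Each block in (4), and each $M_q$, has at most $c_H^2$ entries. Its Frobenius error is thus at most $\Delta=c_H\varepsilon$. This proves the bound for $\widehat C_q$ and $\widehat D_q$.

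For the other matrices, put $H=H_{\alpha,\beta}$. Every vector $x$ satisfies

$$\|\widehat Hx\|_2\ge(\sigma_H-\Delta)\|x\|_2\ge\tfrac12\sigma_H\|x\|_2,$$

so $\widehat H$ is invertible and $\|\widehat H^{-1}\|_2\le2/\sigma_H$. Let $J$ be $H_{\alpha,q,\beta}$ or $H_{\alpha,q}$, and put $\bar Y=H^{-1}J$ and $\widehat Y=\widehat H^{-1}\widehat J$. Then $\|\bar Y\|_2\le K_H/\sigma_H$ and

$$\widehat Y-\bar Y=\widehat H^{-1}\big[(\widehat J-J)-(\widehat H-H)\bar Y\big].$$

Hence

$$\|\widehat Y-\bar Y\|_F\le\frac2{\sigma_H}\Big(1+\frac{K_H}{\sigma_H}\Big)\Delta\le K_{\mathrm{HK}}\,\varepsilon,$$

which is the bound for $\widehat A_q$ and $\widehat B_q$. □

**Remark B.4 (The original value of the constant).** Equation (44) of Anonymous (2026) chooses

$$K_{\mathrm{CBS}}=K_uA_1^y+K_y(1+K_u)(A_0^e+A_1^e).$$

Here $A_1^y=\sum_jja_j^y$ and $A_1^e=\sum_jja_j^e$, where $a_j^y$ and $a_j^e$ are Lipschitz coefficients, in the sense of (9), for $\mathbf y$ and for the coordinates of $\mathbf e$. Our proof gives Corollary 5.2 with this value too, for any such coefficients.

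Indeed, bound the oscillation of $\mathbf y$ at lag zero by $2K_y$, and at lag $j\ge1$ by $2B_\xi a_j^y$. This gives $\operatorname{Osc}(\mathbf y)\le2K_y+2B_\xi A_1^y$. Inequality (11), which uses only coordinatewise bounds on $\mathbf e$, then yields

$$\operatorname{Osc}(\mathbf y\mathbf z)\le2(K_yK_u+B_\xi K_{\mathrm{CBS}}L).$$

So $B_\xi K_*L$ in (8) may be replaced by $K_yK_u+B_\xi K_{\mathrm{CBS}}L$, and the result is still at most $K_{\mathrm{JG}}$.

## C MULTI-OUTPUT SYSTEMS

Suppose $\mathbf y[k]\in\mathbb R^{n_y}$ and $\|\mathbf v[k]\|_2\le K_v$, and let each element of the row selection also specify an output coordinate. The block $H_{\beta,q}$ then has $n_y$ rows. Lemmas B.2 and B.3 do not use minimality, so they apply to each output coordinate with the same constants.

The union bound now covers $n_yd_{2n_x+1}$ entries, and each block has at most $\max\{n_x,n_y\}\max\{n_x,n_u\}$ entries. Theorem 5.1 holds, by the same proof, with these two numbers in place of $d_{2n_x+1}$ and $c_H^2$. This also recovers Theorem C.2 of Anonymous (2026).
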